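# Polynomial phase estimation by sequential phase unwrapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least squares unwrapping (LSU) estimator of a noisy polynomial phase signal is given by a nearest lattice point. For long signals it is approximated by the $K$-best method, which unwraps the $N$ samples one at a time and retains $K$ candidates. We ask how large $K$ must be, and what is computed when it is smaller. The nearest point is found with probability tending to one if and only if $\log K/\sqrt N\to\infty$. If $K\to\infty$ with $\log K=o(\sqrt N)$, the method gives a different estimator, governed by the density $h$ of the phase noise at the wrapping point. For $h<1/2$ it is asymptotically normal, with the factor $(1-h)^{-2}$ in the LSU covariance replaced by $(1-2h)^{-1}$. For $h\ge1/2$ the $\sqrt N$ rate is lost, and beyond an explicit second threshold further samples make the error larger. In contrast, an algorithm that revisits earlier samples finds the LSU estimator exactly, in $O(N)$ operations, with probability tending to one.

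**Keywords:** polynomial phase signals, phase unwrapping, nearest lattice point, $K$-best method, asymptotic statistics.

## 1. Introduction

The echo from an accelerating radar or sonar target, and a radio carrier whose frequency drifts, are commonly modelled as signals with polynomial phase. One observes
$$Y_n=\rho e^{2\pi \mathrm{j} y(n)}+X_n,\qquad y(t)=\tilde\mu_0+\tilde\mu_1t+\dots+\tilde\mu_mt^m,$$
for $n=1,\dots,N$, where $\mathrm j=\sqrt{-1}$, $\rho>0$ and $X_n$ is noise. The aim is to estimate the coefficients of $y$. The argument of $Y_n$, divided by $2\pi$, is
$$\Theta_n=\langle y(n)+\Phi_n\rangle .$$
Here $\Phi_n\in[-\frac12,\frac12)$ is the phase noise, $\langle x\rangle=x-\lceil x\rfloor$, and $\lceil x\rfloor$ is the nearest integer, with halves rounded up.

McKilliam, Quinn, Clarkson, Moran and Vellambi [1] studied the *least squares unwrapping* (LSU) estimator, which minimises $\sum_n\langle\Theta_n-p(n)\rangle^2$ over polynomials $p$. They proved it strongly consistent and asymptotically normal. Its covariance is that of ordinary polynomial regression multiplied by $(1-h)^{-2}$, where $h$ is the density of $\Phi_n$ at $-\frac12$.

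Computing this estimator is a nearest lattice point problem. For $m=0$ it can be solved in linear time [2]. For $m\ge1$ the known exact algorithms take polynomial time but are slow [3, 4], and [1] asks whether fast ones exist. Other linear time estimators, such as that of Do, Lee and Lozano [5], do not compute the LSU estimator. For their largest sample size the authors of [1] substitute the *$K$-best method* [6], known in coding theory as the $M$-algorithm [7]. The case $K=1$ is Babai's nearest plane algorithm [8]. To our knowledge the resulting estimator has been studied only by simulation.

In this paper we ask whether the substitution preserves the asymptotic theory. With the samples taken in time order, we show that it does not for any $K$ growing polynomially with $N$. The list size needed to find the nearest point is exponential in $\sqrt N$. Below that size the method has a different limit theory, with one transition at $h=\frac12$ and a second at a value $h_m$ that tends to $\frac12$ as the order grows. The difficulty comes from never reconsidering a discarded candidate. When earlier samples may be revisited, we show that the nearest point can be found in linear time with probability tending to one.

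The main step is a counting argument. If a surviving candidate has unwrapped $r$ samples in a way that keeps looking wrong, then all $2^r$ ways of correcting some of them also survive, so $r\le\log_2K$. A single correction of this kind appears in [1, Lemma 10]. The count forces the output to follow, approximately, the recursion for $K=1$. That recursion is a stochastic approximation, and the three regimes it displays are classical in that subject [9, 10, 11]. A threshold of one half also occurs in Ljung's analysis of recursive identification [12].

Section 2 describes unwrappings as paths in a tree. Section 3 defines the estimator and states three theorems, which are proved in Sections 4, 5 and 6. Section 7 evaluates the thresholds for Gaussian noise. Two uniform estimates and some matrix algebra are left to the appendices.

## 2. Paths and aliasing

Throughout, $m\ge0$ is fixed and *polynomial* means a real polynomial of order at most $m$. Let $\mathcal Z$ be the set of polynomials that map integers to integers. Polynomials differing by a member of $\mathcal Z$ produce the same observations and are called *aliases*. Every polynomial has exactly one alias with coefficient vector in $B=\prod_{k=0}^m[-0.5/k!,\,0.5/k!)$, and $\operatorname{dealias}$ denotes the map to that vector [1, Sec. 3].

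An *unwrapping* of length $n\ge m+1$ is a vector $v\in\mathbb R^n$ with $v_i-\Theta_i\in\mathbb Z$ for all $i$. For $m+1\le j\le n$ its *cost* at time $j$ is
$$J_j(v)=\min_p\sum_{i\le j}(v_i-p(i))^2,$$
and the minimiser $p_j$ is its *fit*. Adding a member of $\mathcal Z$ to $v$ does not change the costs, and we call the resulting equivalence class a *path*. A polynomial with integer values at $1,\dots,m+1$ lies in $\mathcal Z$. Each path therefore has exactly one representative with $v_i=\Theta_i$ for $i\le m+1$.

The LSU estimator is the fit of the cheapest path of length $N$. If $\mathbf Q$ projects $\mathbb R^N$ orthogonally to the polynomials, then $J_N(v)=|\mathbf Qv|^2$. So the cheapest path is a nearest point in the lattice $\mathbf Q\mathbb Z^N$. With the last $N-m-1$ columns of $\mathbf Q$ as basis, the $J_j$ are the usual partial distances of a lattice search. Only finitely many paths of a given length have cost below a given bound.

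For $p(t)=\sum_k\lambda_kt^k$ put $[p]_n=[\lambda_0,n\lambda_1,\dots,n^m\lambda_m]'$, where $'$ denotes transpose, and let $\|p\|_n$ be its Euclidean norm. With $\mathbf x(t)=[1,t,\dots,t^m]'$ we have $p(i)=\mathbf x(i/n)'[p]_n$ and
$$\frac1n\sum_{i\le n}\mathbf x(i/n)\mathbf x(i/n)'=\mathbf C+O(1/n),$$
where $\mathbf C$ is the Hilbert matrix, $C_{ik}=1/(i+k+1)$ for $0\le i,k\le m$. By summation by parts, the least squares fit $p$ to any sequence $\zeta_1,\dots,\zeta_n$ satisfies
$$\|p\|_n\le \frac Cn\max_{j\le n}\Big|\sum_{i\le j}\zeta_i\Big|. \tag{1}$$
Residuals are orthogonal to polynomials, so for $a\le j$,
$$p_j-p_a\ \text{ is the fit to }\ 0,\dots,0,\ v_{a+1}-p_a(a+1),\dots,v_j-p_a(j). \tag{2}$$

## 3. The $K$-best unwrapping estimator

Let $\mathcal L_{m+1}$ contain the only path of length $m+1$. For $n\ge m+2$, let $\mathcal L_n$ contain the $K$ cheapest paths of length $n$ that extend a member of $\mathcal L_{n-1}$. The method returns the cheapest member of $\mathcal L_N$. Let $\widehat{\boldsymbol\mu}$ be the coefficients of its fit, put $\boldsymbol\lambda=\operatorname{dealias}(\widehat{\boldsymbol\mu}-\tilde{\boldsymbol\mu})$, and define the scaled error
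$$\boldsymbol\psi_N=[\lambda_0,\ N\lambda_1,\ \dots,\ N^m\lambda_m]'.$$

We assume that $\Phi_1,\Phi_2,\dots$ are independent with common density $f$ and *zero intrinsic mean*. That is, $\mathbb E\langle\Phi_1-\mu\rangle^2$ is minimised over $[-\frac12,\frac12)$ only at $\mu=0$. Then $\mathbb E\Phi_1=0$ [1, Proposition 2], and we write $\sigma^2$ for the variance. We also assume that $f(\langle x\rangle)$ is Lipschitz near $x=-\frac12$ and that
$$0<h=f(-\tfrac12)<1 .$$
By [1, Theorem 2], $\sqrt N$ times the scaled error of the LSU estimator is asymptotically normal with covariance $\sigma^2(1-h)^{-2}\mathbf C^{-1}$.

The costs of two distinct paths of the same length differ by a nonconstant affine function of the noise. Ties therefore have probability zero, and we ignore them.

Before stating the results we need the polynomial
$$\chi(z)=h\prod_{k=0}^m\big(z-k-\tfrac12\big)+(1-h)\prod_{k=0}^m\big(z+k+\tfrac12\big).$$
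Let $\gamma$ be the largest real part of a root, and let $\kappa+1$ be the largest multiplicity of a root with real part $\gamma$. Put $h_0=1$. For $m\ge1$ define $w_m>0$ and $h_m$ by
$$\sum_{k=0}^m\Big(\arctan\frac{k}{w_m}+\arctan\frac{k+1}{w_m}\Big)=\pi,\qquad \frac{h_m}{1-h_m}=\sqrt{1+\frac{(m+1)^2}{w_m^2}}. \tag{3}$$

**Proposition 1.** *The real part of every root of $\chi$ has the sign of $2h-1$, and $\gamma-\frac12$ has the sign of $h-h_m$. Also $\kappa=0$ when $\frac12\le h\le h_m$, and for all but finitely many other $h$.*

The proof is in Appendix B. In the theorems, $K$ depends on $N$.

**Theorem 1 (List size).** *The probability that the $K$-best method returns the nearest lattice point converges to one if and only if $\log K/\sqrt N\to\infty$. It converges to zero if $\log K/\sqrt N\to0$.*

**Theorem 2 (Asymptotic properties).** *Suppose that $K\to\infty$ and $\log K/\sqrt N\to0$, and put $\tau=\log(N/\log^2K)$.*

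1. *If $h<\frac12$, then $\sqrt N\boldsymbol\psi_N$ converges in distribution to the normal with zero mean and covariance*
$$\frac{\sigma^2}{1-2h}\,\mathbf C^{-1}.$$
2. *If $h=\frac12$, then $\sqrt{N/\tau}\,\boldsymbol\psi_N$ converges in distribution to the normal with zero mean and covariance $\sigma^2\boldsymbol\Sigma$, where $\boldsymbol\Sigma$ is the positive definite matrix in Lemma 6.*
3. *If $h>\frac12$ and $h\ne h_m$, put*
$$r_N=\frac{\tau^\kappa}{\sqrt N}\Big(\frac{N}{\log^2K}\Big)^{\gamma}.$$
*If $r_N\to0$, then $\boldsymbol\psi_N=O_P(r_N)$. This rate is exact: there is $c>0$, depending only on $m$ and $f$, such that $\liminf\Pr\{|\boldsymbol\psi_N|\ge c\,r_N\}\ge c$ whenever $r_N\le c$ for all large $N$.*

**Theorem 3 (Linear time).** *There is an algorithm, depending only on $m$, that uses $O(N)$ arithmetic operations, comparisons and roundings, and returns the LSU estimator with probability converging to one.*

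The limit in the first part of Theorem 2 does not involve $K$. Lists of size $\log N$ and $\exp(N^{0.49})$ have the same asymptotic variance, which exceeds that of the LSU estimator by the factor $(1-h)^2/(1-2h)$. For $\frac12\le h<h_m$ the estimator is consistent at a slower rate.

For $h>h_m$ and $\kappa=0$,
$$r_N=\frac1{\log K}\Big(\frac N{\log^2K}\Big)^{\gamma-1/2}$$
*increases* with $N$. With a given large list, the error is of order $1/\log K$ when $N$ is of order $\log^2K$. It then grows, reaching order one when $N$ is of order $(\log K)^{4\gamma/(2\gamma-1)}$. In particular, the estimator is inconsistent when $\log K$ is a large constant multiple of $N^{1/2-1/(4\gamma)}$, although the LSU estimator is consistent.

Theorem 2 does not describe the error after it has reached order one. Nor does it cover $h=h_m$, or $\log K$ of exact order $\sqrt N$. The basis used in the simulations of [1] is not specified there, and our results concern the basis of Section 2.

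## 4. Proof of the list size threshold

Subtracting $y$ from every unwrapping does not change costs. So from now on $y=0$, $\Theta_i=\Phi_i$, and fits are estimation errors. The letters $c,C$ denote positive constants depending only on $m$ and $f$. Put
$$L=\lfloor\log_2K\rfloor+1,\qquad R_n=\sum_{i\le n}\Phi_i^2,\qquad W_i(p)=-\lceil\Phi_i-p(i)\rfloor .$$
Thus $2^L>K$, and $\Phi_i+W_i(p)$ is the unwrapping nearest to $p$. Let
$$M_{a,b}=\max_{a\le j\le b}\Big|\sum_{a<i\le j}\Phi_i\Big|,\qquad \xi_n=1+\frac{M_{0,n}^2}{n}.$$
The maximal form of Hoeffding's inequality [14] gives
$$\Pr\{M_{a,b}>x\}\le2e^{-2x^2/(b-a)}. \tag{4}$$
Hence $\xi_n=O_P(1)$, and $\xi_n\le C\log n$ for all large $n$ almost surely. Summing over dyadic blocks also gives
$$\mathbb E\max_{n\le N}\sqrt n\,\xi_n\le C\sqrt N. \tag{5}$$

The next two lemmas are proved in Appendix A.

**Lemma 1.** *There is $\epsilon_0>0$ such that, almost surely, for all large $n$,*
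$$\Big|\sum_{a<i\le b}\big(W_i(p)-W_i(q)-h(p(i)-q(i))\big)\Big|\le C\big(\theta(b-a)\|p-q\|_n+\theta^{-1}\log n\big)$$
*whenever $0\le a\le b\le2n$, $0<\theta\le\epsilon_0$ and $\|p\|_n,\|q\|_n\le\theta$.*

If $|\langle\Phi_i-p(i)\rangle|>\frac12-\delta$, then $W_i(p+\delta)>W_i(p-\delta)$. Since $W_i$ is monotone, Lemma 1 shows that when $\|p\|_n+\delta\le\epsilon_0$,
$$\#\{i\in(a,b]:|\langle\Phi_i-p(i)\rangle|>\tfrac12-\delta\}\le C\big((b-a)\delta+\log n\big). \tag{6}$$

**Lemma 2.** *There is $c_0>0$ such that, almost surely, the following holds for all large $n$ and all $0\le\Delta\le c_0n$. Every path of length $n$ with $J_n\le R_n+\Delta$ has a representative with $n\|p_n\|_n^2\le C(\Delta+\xi_n)$, and there are at most $\exp\big(C\sqrt n(\Delta+\xi_n)\big)$ such paths.*

The cheapest path $\hat v$ of length $n$ costs at most $R_n$. Its residuals are smaller than $\frac12$ in magnitude, since otherwise moving one coordinate by a unit would give another path costing no more. So, for a suitable representative, its fit $\hat p_n$ satisfies
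$$n\|\hat p_n\|_n^2\le C\xi_n,\qquad \hat v_i=\Phi_i+W_i(\hat p_n). \tag{7}$$

The next lemma is the counting argument described in the introduction.

**Lemma 3.** *Let $v\in\mathcal L_n$ have fits $p_j$.*

*(a) If $J_j(v^*)\le J_j(v)$ for all $m+1\le j\le n$, then $v^*\in\mathcal L_n$.*

*(b) Call $i\in(m+1,n]$ wrong up to time $n$ if $v_i-p_j(i)>\frac12$ for all $j\in[i,n]$, or $v_i-p_j(i)<-\frac12$ for all $j\in[i,n]$. Fewer than $L$ indices are wrong up to time $n$.*

*Proof.* If the prefix of $v^*$ survives at time $j-1$, then at time $j$ it is a candidate costing no more than a survivor. This proves (a) by induction.

For (b), take any subset of the wrong indices and move each of those $v_i$ one unit towards the fits. For every $j\le n$ this does not increase $\sum_{i\le j}(v_i-p_j(i))^2$, so the new path lies in $\mathcal L_n$ by (a). Different subsets give different paths, and $2^L>K$. ∎

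We now prove Theorem 1. Let $\hat v$ be the cheapest path of length $N$ and put $\hat p=\hat p_N$. For $n\le N$,
$$J_n(\hat v)\le\sum_{i\le n}\langle\Phi_i-\hat p(i)\rangle^2\le\sum_{i\le n}(\Phi_i-\hat p(i))^2\le R_n+\Delta_n,$$
where $\Delta_n=C(M_{0,n}\|\hat p\|_N+n\|\hat p\|_N^2)$. Since $M_{0,n}\le n$ and $\|\hat p\|_N\to0$, we have $\Delta_n\le c_0n$ for all $n\le N$ once $N$ is large. Also $\Delta_n\le C(\xi_n+\xi_N)$ by (7).

By Lemma 2, at most $\exp(C\sqrt n(\xi_n+\xi_N))$ paths of length $n$ are as cheap as the prefix of $\hat v$. By (5), the maximum of this bound over $n\le N$ is $\exp(O_P(\sqrt N))$. For the finitely many $n$ not covered by Lemma 2, the prefix costs at most $n/4$, so its rank is bounded independently of $N$. If $\log K/\sqrt N\to\infty$, every prefix therefore survives with probability converging to one.

For the converse, let $p_j$ be the fits of $\hat v$ and $\ell_j$ the fits of $\Phi_1,\dots,\Phi_j$. Put $a=\lceil N/2\rceil$. Lemma 1 with $q=0$ and $\theta=N^{-1/4}$, together with (1) and (7), gives
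$$\|p_j-\ell_j-h\hat p\|_N=o_P(N^{-1/2})$$
uniformly in $a\le j\le N$. Subtracting the case $j=N$, in which $p_N=\hat p$, shows that $p_j-\hat p$ equals $\ell_j-\ell_N$ to the same accuracy.

By Lindeberg's theorem, $G_N=\sqrt N(\ell_a(a)-\ell_N(a))$ converges in distribution to a zero mean normal variable $G$. Its variance is positive, because the samples after $a$ enter with weights given in the limit by the nonzero polynomial $-\mathbf x(\frac12)'\mathbf C^{-1}\mathbf x(t)$.

Fix $0<\eta<\frac14$ and $x>0$, and put $b=a+\lfloor\eta N\rfloor$. By (1), both $\|\ell_a\|_N$ and $\|\ell_N\|_N$ are at most $CM_{0,N}/N$. Using (1) and (2) for $\ell_j-\ell_a$, we obtain
$$\max_{a<i\le j\le b}\big|\sqrt N(p_j(i)-\hat p(i))-G_N\big|\le \frac{C(M_{a,b}+\eta M_{0,N})}{\sqrt N}+o_P(1).$$
By (4) this exceeds $x$ with probability at most $4e^{-cx^2/\eta}+o(1)$.

Suppose that it does not exceed $x$, and that $G_N>2x$. Put $q=\hat p+x/\sqrt N$, so that $p_j(i)>q(i)$ for $a<i\le j\le b$. Every $i\in(a,b]$ with $W_i(q)\neq W_i(\hat p)$ has $\hat v_i-q(i)\le-\frac12$, and so is wrong up to time $b$. By Lemma 1 there are $(1+o(1))h\eta x\sqrt N$ such indices. The case $G_N<-2x$ is symmetric. By Lemma 3, along any subsequence on which $L\le\frac12h\eta x\sqrt N$,
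$$\liminf\Pr\{\hat v\notin\mathcal L_N\}\ge\Pr\{|G|>2x\}-4e^{-cx^2/\eta}. \tag{8}$$

If $L/\sqrt N\to0$, let $\eta\to0$ and then $x\to0$, so that the right side tends to one. If $L/\sqrt N$ is merely bounded along a subsequence, fix $\eta$ so small that the right side is positive for all $x\ge1$, and then take $x$ large. This proves Theorem 1.

## 5. Proof of the asymptotic properties

Let $\nu$ be the first $n\ge m+2$ at which every member of $\mathcal L_n$ costs at most $R_n+4/h$.

**Lemma 4.** *As $K\to\infty$ we have $\Pr\{\nu\le L^2\}\to1$ and $L^2/\nu=O_P(1)$. For $n\ge\nu$, every member of $\mathcal L_n$ costs at most $n/4+4/h$.*

Let $v$ be the path returned at time $N$, with the representative given by Lemma 2 at time $\nu$. Let $p_n$ be its fits and put $\mathbf u_n=\sqrt n\,[p_n]_n$, so that $|\mathbf u_\nu|^2\le C\xi_\nu$. Note that $\mathbf u_n$ depends on samples after time $n$, because these decide which path survives. The estimates below hold pathwise, so this dependence does no harm.

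Let $\mathbf 1$ be the vector of ones, and put
$$\mathbf D=\operatorname{diag}(\tfrac12,\tfrac32,\dots,m+\tfrac12),\qquad \mathbf g=\mathbf C^{-1}\mathbf 1,\qquad \mathbf A=\mathbf D-(1-h)\mathbf g\mathbf 1'.$$
We write $t^{\mathbf A}=e^{(\log t)\mathbf A}$. Lemma 6 in Appendix B shows that $\chi$ is the characteristic polynomial of $\mathbf A$, and that $\|e^{s\mathbf A}\|$ has exact order $(1+s)^\kappa e^{\gamma s}$ for $s\ge0$.

**Lemma 5.** *There is $\eta_0\in(0,\frac12)$ such that the following holds with probability converging to one. If $\nu\le a<b\le N$, $\eta=(b-a)/a\le\eta_0$, and $\theta>0$ satisfies $\|p_a\|_a\le\theta\le\eta_0$, then*
$$\mathbf u_b=(b/a)^{\mathbf A}\mathbf u_a+\sum_{a<i\le b}(b/i)^{\mathbf A}\mathbf g\,\frac{\Phi_i}{\sqrt i}+\mathbf e,$$
*where*
$$|\mathbf e|\le C\Big(\eta(\eta+\theta)|\mathbf u_a|+\frac{\eta M_{a,b}+L+\theta^{-1}\log a}{\sqrt a}\Big).$$

We deduce Theorem 2 from these lemmas, discarding events whose probability tends to zero. Let $T$ be a large fixed integer, and put $n_0=TL^2$ and $S=\log(N/n_0)$. Then $S\le\tau$, and $\tau-S$ is bounded for fixed $T$. Until $T$ is chosen, constants do not depend on it.

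**The starting value.** Divide $[\nu,n_0]$ into $O(1+\log(n_0/\nu))$ intervals to which Lemma 5 applies with $\theta=\eta_0$. On each,
$$|\mathbf u_b|\le C\big(|\mathbf u_a|+(L+M_{0,n_0})/\sqrt\nu\big).$$
Hence
$$|\mathbf u_{n_0}|\le\Xi=C(n_0/\nu)^C\,\frac{L+M_{0,n_0}}{\sqrt\nu}.$$
Lemma 4 gives $\Xi=O_P(1)$. The same bound holds at the intermediate points, which justifies the hypothesis $\|p_a\|_a\le\eta_0$ at each step. Replacing $\nu$ by $\min(\nu,L^2)$, we may regard $\Xi$ as a function of $\Phi_1,\dots,\Phi_{n_0}$.

**The linear approximation.** Define, until $N$ is reached,
$$\eta_k=(L^2/n_k)^{1/8},\qquad n_{k+1}=\min(N,\,n_k+\lceil\eta_kn_k\rceil),\qquad s_k=\log(n_k/n_0).$$
Then $\eta_k=T^{-1/8}e^{-s_k/8}$. Apart from the last step, $s_{k+1}-s_k$ has exact order $\eta_k$, so $\sum_k\eta_k^2\le C$. Let $U$ be the least number, not less than one, such that
$$M_{n_k,n_{k+1}}\le U\eta_k^{1/4}\sqrt{n_k},\qquad M_{n_0,n}\le U\sqrt n\,\big(1+\log(n/n_0)\big)$$
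for all $k$ and all $n\ge n_0$. Summing (4) over $k$ and over dyadic blocks gives
$$\Pr\{U>x\}\le Ce^{-cx^2}. \tag{9}$$

Put $\Gamma=U+\Xi$. Let $\omega(s)=(1+s)^2$ if $h\le\frac12$, and $\omega(s)=(1+s)^\kappa e^{\gamma s}$ if $h>\frac12$. Define
$$\mathbf z_n=\sum_{n_0<i\le n}(n/i)^{\mathbf A}\mathbf g\,\frac{\Phi_i}{\sqrt i}.$$
Summation by parts gives
$$|\mathbf z_{n_k}|\le CU\Big(1+s_k+\int_0^{s_k}\|e^{(s_k-s)\mathbf A}\|(1+s)\,ds\Big)\le CU\omega(s_k).$$
So $|e^{s_k\mathbf A}\mathbf u_{n_0}+\mathbf z_{n_k}|\le C_1\Gamma\omega(s_k)$ for a constant $C_1$. Put
$$\bar r=n_0^{-1/2}\max_{0\le s\le S}\omega(s)e^{-s/2},\qquad \beta=T^{-1/32}+\Gamma\bar r .$$
Let $\omega_0(s)$ be $e^{-cs}$, $1$ or $\omega(s)$ in parts 1, 2 and 3 of the theorem respectively. We claim that there is a constant $\beta_0>0$ such that, if $\beta\le\beta_0$, then for every $k$,
$$|\mathbf u_{n_k}-e^{s_k\mathbf A}\mathbf u_{n_0}-\mathbf z_{n_k}|\le C\beta\Gamma\omega_0(s_k),\qquad |\mathbf u_{n_k}|\le2C_1\Gamma\omega(s_k). \tag{10}$$

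Suppose that the second bound holds for all $l<k$. Then $\|p_{n_l}\|_{n_l}\le2C_1\beta$, so Lemma 5 applies to $(n_l,n_{l+1}]$ with $\theta=\eta_l+\|p_{n_l}\|_{n_l}$. We have $L/\sqrt{n_l}=\eta_l^4$ and $\theta^{-1}\log n_l/\sqrt{n_l}\le C\eta_l^2$. The error in that step is therefore at most $C\eta_l\Gamma\omega(s_l)\epsilon(s_l)$, where
$$\epsilon(s)=T^{-1/32}e^{-s/32}+\Gamma n_0^{-1/2}\omega(s)e^{-s/2}.$$
This error is multiplied by $e^{(s_k-s_{l+1})\mathbf A}$ on its way to time $n_k$. So the first quantity in (10) is at most
$$C\Gamma\int_0^{s_k+1}\|e^{(s_k-s)\mathbf A}\|\,\omega(s)\epsilon(s)\,ds. \tag{11}$$

If $h\le\frac12$, then $\omega(s)\epsilon(s)\le C\beta e^{-s/33}$. The matrix norm decays exponentially for $h<\frac12$ and is bounded for $h=\frac12$, which gives the first bound in (10). If $h>\frac12$, then
$$\|e^{(s_k-s)\mathbf A}\|\,\omega(s)\le C\omega(s_k)\big(1+\min(s,|s_k-s|)\big)^\kappa .$$
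Because $\gamma\ne\frac12$, we have $\epsilon(s)\le C\beta(e^{-cs}+e^{-c|s_k-s|})$ on the range of integration, and the first bound again follows from (11). For small $\beta_0$ the first bound implies the second. This proves (10) by induction.

When $\beta\le\beta_0$ we also have $\|p_N\|_N<\frac12$. The coefficients of $p_N$ then lie in $B$ for large $N$, so $\sqrt N\boldsymbol\psi_N=\mathbf u_N$. Observe that $\bar r\to0$ unless $\gamma>\frac12$, in which case $\bar r\le Cr_N$.

**The limits.** Take $T^{-1/32}\le\beta_0/2$. Then $\Pr\{\beta\le\beta_0\}\to1$ whenever $\bar r\to0$.

If $h<\frac12$, then (10) gives $\mathbf u_N=\mathbf z_N+o_P(1)$. The summands of $\mathbf z_N$ are independent, have zero mean and are bounded by $Cn_0^{-1/2}$. Their total covariance converges to
$$\sigma^2\int_0^\infty e^{s\mathbf A}\mathbf g\mathbf g'e^{s\mathbf A'}ds=\frac{\sigma^2}{1-2h}\mathbf C^{-1}$$
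by Lemma 6. Part 1 follows from Lindeberg's theorem.

If $h=\frac12$, then $\mathbf u_N=\mathbf z_N+O_P(1)$, and the covariance of $\mathbf z_N/\sqrt S$ converges to $\sigma^2\boldsymbol\Sigma$. Part 2 follows in the same way. The upper bound in part 3 is the second inequality in (10).

**The lower bound.** Let $h>\frac12$. Choose unit vectors with $\mathbf a'e^{S\mathbf A}=\|e^{S\mathbf A}\|\mathbf b'$. Then
$$\frac{\mathbf a'\mathbf z_N}{\|e^{S\mathbf A}\|}=\sum_{n_0<i\le N}\mathbf b'(i/n_0)^{-\mathbf A}\mathbf g\,\frac{\Phi_i}{\sqrt i}.$$
All eigenvalues of $\mathbf A$ have positive real part, so the summands are $O(n_0^{-1/2})$. The variance is bounded below by Lemma 6(b). Normal approximation gives, for fixed $x\ge1$,
$$\liminf\Pr\{|\mathbf z_N|>x\omega(S)\}\ge e^{-Cx^2}.$$

Put $\alpha=T^{-1/64}$. By (9), once $T$ is large enough, the event
$$\mathcal E=\{|\mathbf z_N|>x\omega(S),\ U\le x/\alpha\}$$
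has probability bounded away from zero for each fixed $x\ge1$. Fix such a $T$, and then fix $x$ so that $\Pr\{\Xi\le\alpha x\}\ge\frac12$ for all large $N$. This second event is independent of $\mathcal E$, which involves only samples after $n_0$.

On the intersection, $\Gamma\le2x/\alpha$. If $r_N$ stays below a small enough constant, then $\beta\le2\alpha^2$ there for large $N$, and (10) gives
$$|\mathbf u_N|\ge x\omega(S)(1-C\alpha)\ge\tfrac12\omega(S),$$
provided $T$ was chosen large. Since $\omega(S)$ has exact order $\sqrt N\,r_N$, part 3 follows. It remains to prove Lemmas 4 and 5.

*Proof of Lemma 4.* The number of $i\in(m+1,L^2]$ with $\Phi_i>\frac12-\frac2{hL}$ is binomial with mean $(2+o(1))L$. With probability converging to one we can therefore select $L$ of them. Subtracting one from $\Phi_i$ on any subset of these raises the sum of squares by at most $4/h$. This gives $2^L$ paths with $J_n\le R_n+4/h$ for every $n\le L^2$. If $\nu>L^2$, then at each such time some survivor is more expensive than all of them. They would all survive, which is impossible since $2^L>K$.

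For fixed $n$ only finitely many paths cost at most $R_n+4/h$, so $\nu\to\infty$. Lemma 2 then gives $\log K\le C\sqrt\nu\,\xi_\nu$. By (5) and Markov's inequality, $\limsup\Pr\{\nu\le\epsilon L^2\}\le C\sqrt\epsilon$.

Finally, each survivor has an extension whose cost is at most $\frac14$ greater. So the largest cost in the list grows by at most $\frac14$ per step, and $R_\nu\le\nu/4$. ∎

*Proof of Lemma 5.* By Lemma 4 we may assume that $L\le\eta_0\nu$, and that for all $j\ge\nu$ we have $J_j(v)\le j$ and the conclusion of Lemma 1 at $n=j$. Put $b^*=\min(N,b+L)$.

We first need a crude bound. For $a\le j\le b^*$, the normal equations at times $a$ and $j$ give
$$\sum_{i\le a}\mathbf x(i/a)\big(p_j(i)-p_a(i)\big)=\sum_{a<i\le j}\mathbf x(i/a)\big(v_i-p_j(i)\big).$$
By the Cauchy–Schwarz inequality, $\|p_j-p_a\|_a\le Ca^{-1}\sqrt{(j-a)j}\le C\sqrt{\eta_0}$. For small $\eta_0$, therefore,
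$$|p_j(i)-p_a(i)|\le\tfrac14,\qquad a<i\le j\le b^*. \tag{12}$$
Put
$$\delta=a^{-1}+\max_{a<i\le j\le b}|p_j(i)-p_a(i)|,\qquad d_i=v_i-\Phi_i-W_i(p_a)=\lceil v_i-p_a(i)\rfloor .$$
Then $\delta\le C\sqrt{\eta_0}$. We claim that
$$\sum_{a<i\le b}|d_i|\le4L+C(\eta a\delta+\log a). \tag{13}$$

Suppose that $|d_i|=1$. Either $i$ is counted in (6) with $p=p_a$, or $|v_i-p_a(i)|\ge\frac12+\delta$. In the second case $i$ is wrong up to time $b$, and Lemma 3 allows fewer than $L$ such indices.

Now let $I$ be the set of $i\in(a,b]$ with $|d_i|\ge2$, and form $v^*$ by subtracting $d_i$ from $v_i$ for each $i\in I$. By (12), for every $j\in[i,b^*]$ this lowers the squared residual from $p_j$ by at least
$$(|d_i|-\tfrac34)^2-\tfrac9{16}\ge\tfrac12|d_i|.$$
If $b+L>N$, then $v^*\in\mathcal L_N$ by Lemma 3(a). Since $v$ is the cheapest member, $I$ is empty.

Otherwise, take any subset of $(b,b+L]$ and move those coordinates of $v^*$ one unit towards $p_a$, in either direction if the residual is zero. By (12), each move raises a squared residual by at most $\frac32$. If $\sum_{i\in I}|d_i|\ge3L$, all $2^L$ resulting paths would be at least as cheap as $v$ at every time up to $b+L$. This contradicts Lemma 3(a), and (13) follows.

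Write
$$v_i-p_a(i)=\Phi_i-(1-h)p_a(i)+\zeta_i,\qquad \zeta_i=W_i(p_a)-hp_a(i)+d_i,$$
and let $Z=\max_{a\le j\le b}|\sum_{a<i\le j}\zeta_i|$. Lemma 1 and (13) give
$$Z\le C\big(\theta\eta a\|p_a\|_a+\theta^{-1}\log a+L+\eta a\delta\big),$$
while (1) and (2) give $a\delta\le C(1+M_{a,b}+\eta a\|p_a\|_a+Z)$. Substitute the second inequality into the first. For small $\eta_0$ the term $C\eta Z$ can be absorbed, leaving
$$Z\le C\big(\eta(\eta+\theta)\sqrt a\,|\mathbf u_a|+\eta M_{a,b}+L+\theta^{-1}\log a\big). \tag{14}$$

Finally, solve the normal equations for (2) with $j=b$. Their matrix is $a(\mathbf C+O(\eta))$. On $(a,b]$ we have $\mathbf x(i/a)=\mathbf 1+O(\eta)$, with total variation $O(\eta)$. Summation by parts gives
$$\sqrt a\,[p_b]_a=\mathbf u_a-(1-h)\eta\,\mathbf g\mathbf 1'\mathbf u_a+\frac{\mathbf g}{\sqrt a}\sum_{a<i\le b}\Phi_i+O\Big(\eta^2|\mathbf u_a|+\frac{\eta M_{a,b}+Z}{\sqrt a}\Big).$$
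Multiplication by $(b/a)^{\mathbf D}=\mathbf I+\eta\mathbf D+O(\eta^2)$ turns the left side into $\mathbf u_b$. The coefficient of $\mathbf u_a$ becomes $(b/a)^{\mathbf A}+O(\eta^2)$. Replacing the weight of $\Phi_i$ by $(b/i)^{\mathbf A}\mathbf g/\sqrt i$ costs $O(\eta M_{a,b}/\sqrt a)$, again by summation by parts. The lemma now follows from (14). ∎

## 6. Proof of the linear time result

Refining a coarse estimate by regression on the residual phase is a familiar idea; see, for example, [13]. We repeat it on records of doubling length, and then settle the last few samples exactly.

First run the $K$-best method on the first $\lceil\log N\rceil$ samples with $K=\lceil N^{1/3}\rceil$. Only the $K$ cheapest extensions of each survivor need be examined, so this takes $o(N)$ operations. By Theorem 1 it returns the LSU fit to those samples with probability converging to one. The remaining steps commute with adding a member of $\mathcal Z$, so we may use the representative in (7).

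Next, repeatedly replace the record length $n$ by $\min(2n,N)$. At each length, start from the previous polynomial $q_0$ and let $q_{l+1}$ be the fit to the unwrapping nearest to $q_l$. Do this $\lceil\log^2n\rceil$ times. By (7), $\hat p_n$ is a fixed point of this map. Lemma 1 and (1) give
$$\|q_{l+1}-\hat p_n\|_n\le(h+C\theta)\|q_l-\hat p_n\|_n+\frac{C\log n}{\theta n}$$
as long as $\|q_l\|_n,\|\hat p_n\|_n\le\theta$. Fix $\theta\le\epsilon_0$ with $h+C\theta<1$.

We have $\|\hat p_n\|_n\le C\sqrt{\log n/n}$, and doubling the length multiplies norms by at most $2^m$. By induction over the lengths, all iterates at length $n$ have norm $O(\sqrt{\log n/n})$, and the last is within $C\log n/n$ of $\hat p_n$.

It follows that only samples with $|\langle\Theta_i-q_0(i)\rangle|>\frac12-n^{-1/3}$ can change their unwrapping during the iteration. By (6) there are $O(n^{2/3})$ of them. One pass finds these samples and accumulates the sums $\sum_i i^kv_i$, and the iterations need examine only these samples. Each length therefore takes $O(n)$ operations, for a total of $O(N)$.

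Let $q$ be the final polynomial. The cheapest path agrees with the unwrapping nearest to $q$, except possibly where $|\langle\Theta_i-q(i)\rangle|>\frac12-N^{-1}\log^2N$. By (6) there are $O(\log^2N)$ such samples. Each has two candidate values, and the correct one is determined by the side of a hyperplane in $\mathbb R^{m+1}$ on which the coefficients of $\hat p_N$ lie.

In fixed dimension, the cells of an arrangement of $r$ hyperplanes can be listed in time polynomial in $r$ [15]. For each cell, compute the cost of the corresponding path by updating $\sum_i v_i^2$ and the sums above, and return the cheapest. This takes a power of $\log N$ operations.

To bound the work on every input, stop if one of the two kinds of sample set has more than $n^{3/4}$ or $\log^3N$ members, respectively. This proves Theorem 3.

## 7. Gaussian noise

Let the $X_n$ be independent circularly symmetric complex Gaussian variables with variance $\sigma_c^2$, and put $x=\rho/\sigma_c$. The phase noise has a smooth density and zero intrinsic mean [1, Sec. 4], and
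$$h=e^{-x^2}-\sqrt\pi\,x\operatorname{erfc}(x).$$
This decreases from one to zero as $x$ grows, so our assumptions hold at every signal-to-noise ratio $x^2$. The following values are computed from this formula and (3).

| Threshold | $h$ | Signal-to-noise ratio |
|---|---|---|
| Loss of the $\sqrt N$ rate, every $m$ | $1/2$ | $-9.1$ dB |
| Growing error, $m=1$ | $3/4$ | $-16.2$ dB |
| Growing error, $m=2$ | $(49-\sqrt{241})/54\approx0.620$ | $-12.1$ dB |
| Growing error, $m=3$ | $\approx0.571$ | $-10.8$ dB |

As $m\to\infty$, (3) gives $w_m\sim(m+1)^2/\pi$ and $h_m-\frac12\sim\pi^2/(8(m+1)^2)$. The range of slow but consistent estimation thus closes as the order grows.

The variance ratio $(1-h)^2/(1-2h)$ is about $1.01$ at $0$ dB, $1.2$ at $-5$ dB and $3.0$ at $-8$ dB. The two estimators are therefore hard to tell apart in light noise, in keeping with the simulations of [1].

## 8. Conclusion

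The $K$-best method needs a list exponential in $\sqrt N$ to find the least squares unwrapping. With a smaller, growing list it is less efficient when $h<\frac12$, converges more slowly when $\frac12\le h<h_m$, and deteriorates with further samples when $h>h_m$. Revisiting earlier samples removes these effects at linear cost.

Theorem 3 answers the computational question of [1] asymptotically, for random data at a fixed noise level. It gives no guarantee for worst-case inputs or short records. It would also be interesting to find the limit law when $\log K/\sqrt N$ converges to a positive constant, where the $K$-best and LSU limit theories meet.

## Appendix A. Two uniform estimates

*Proof of Lemma 1.* For small $|x|$ put
$$Q(x)=-\mathbb E\lceil\Phi_1-x\rfloor=\int_0^xf(\langle t-\tfrac12\rangle)\,dt .$$
By the Lipschitz assumption, $Q(x)-Q(x^*)=(x-x^*)\big(h+O(|x|+|x^*|)\big)$.

Take $\epsilon_0$ small, and fix $p,q$ with norms at most $2\epsilon_0$. For $i\le2n$ the variables $W_i(p)-W_i(q)$ are independent and bounded by one. They have means $Q(p(i))-Q(q(i))$ and variances $O(\|p-q\|_n)$. By Bernstein's inequality, their sum over $(a,b]$ differs from its mean by at most
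$$C\Big(\sqrt{(b-a)\|p-q\|_n\log n}+\log n\Big) \tag{15}$$
except with probability $n^{-2m-6}$. There are $O(n^{2m+4})$ choices of $a,b,p,q$ with $[p]_n,[q]_n\in n^{-1}\mathbb Z^{m+1}$. By the Borel–Cantelli lemma, almost surely (15) holds for all of them when $n$ is large.

For general $p$, round the entries of $[p]_n$ down and up to this grid. This gives $p^-\le p\le p^+$ on $[0,2n]$, and similarly for $q$. By monotonicity,
$$W_i(p^-)-W_i(q^+)\le W_i(p)-W_i(q)\le W_i(p^+)-W_i(q^-).$$
Rounding changes the sum of the means by $O(1)$, so (15) holds for all $p,q$ with norms at most $\epsilon_0$. The lemma follows from the expansion of $Q$ and the inequality $\sqrt{st}\le\theta s+t/\theta$. ∎

*Proof of Lemma 2.* Put $F_n(p)=\sum_{i\le n}\langle\Phi_i-p(i)\rangle^2$. We use two results from [1], for polynomials $p$ such that $-p$ has coefficients in $B$:

- $\sup_p|F_n(p)-\mathbb EF_n(p)|/n\to0$ almost surely [1, Appendix A];
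- if $\mathbb EF_n(p^{(n)})/n\to\sigma^2$ for a sequence of such polynomials, then $\|p^{(n)}\|_n\to0$ [1, Lemma 6].

The second also applies to subsequences, on filling the gaps with the zero polynomial. Since $R_n/n\to\sigma^2$, for each $\theta>0$ there is $c_0>0$ with the following property. Almost surely, for all large $n$, every $p$ with $F_n(p)\le R_n+c_0n$ has an alias of norm at most $\theta$. As $F_n(p_n)\le J_n$, each path in the lemma has a representative with $\|p_n\|_n\le\theta$.

The function $s\mapsto F_n(sp)$ is continuous and piecewise smooth, so
$$F_n(p)-R_n=-2\int_0^1\sum_{i\le n}p(i)\big(\Phi_i-sp(i)+W_i(sp)\big)\,ds .$$
For $\|p\|_n\le\theta\le\epsilon_0$, Lemma 1 and summation by parts show that this is at least
$$(1-h)\sum_{i\le n}p(i)^2-C\theta n\|p\|_n^2-C\|p\|_n\big(M_{0,n}+\theta^{-1}\log n\big).$$
For a small fixed $\theta$ this is at least $cn\|p\|_n^2-C\xi_n$, which proves the first assertion.

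Write the representative as $v_i=\Phi_i+w_i$ with $w_i\in\mathbb Z$. Since $\sum_i v_i^2=J_n+\sum_ip_n(i)^2$,
$$\sum_{i\le n}(w_i^2+2w_i\Phi_i)\le C(\Delta+\xi_n).$$
The number of integer vectors satisfying this is at most $e^{C\sqrt n(\Delta+\xi_n)}\Pi_n$, where
$$\Pi_n=\prod_{i\le n}\sum_{k\in\mathbb Z}e^{-\sqrt n(k^2+2k\Phi_i)} .$$
In each factor the term $k=0$ is one. The terms $k=\pm1$ have expectation $O(n^{-1/2})$, because $f$ is bounded near $\pm\frac12$. The remaining terms total $O(e^{-2\sqrt n})$. So $\mathbb E\Pi_n\le e^{C\sqrt n}$. Markov's inequality and the Borel–Cantelli lemma give $\Pi_n\le e^{(C+1)\sqrt n}$ for all large $n$, almost surely. The second assertion follows since $\xi_n\ge1$. ∎

## Appendix B. A stability result

**Lemma 6.**

*(a) The characteristic polynomial of $\mathbf A$ is $\chi$, and for $s\ge0$ the norm $\|e^{s\mathbf A}\|$ lies between constant multiples of $(1+s)^\kappa e^{\gamma s}$.*

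*(b) For every unit vector $\mathbf b$ and either sign, $\int_0^1(\mathbf b'e^{\pm s\mathbf A}\mathbf g)^2ds\ge c$.*

*(c) If $h<\frac12$, then $\int_0^\infty e^{s\mathbf A}\mathbf g\mathbf g'e^{s\mathbf A'}ds=\mathbf C^{-1}/(1-2h)$.*

*(d) If $h=\frac12$, then $e^{s\mathbf A}$ is bounded for real $s$, and*
$$\boldsymbol\Sigma=\lim_{S\to\infty}\frac1S\int_0^Se^{s\mathbf A}\mathbf g\mathbf g'e^{s\mathbf A'}ds$$
*exists and is positive definite.*

*Proof.* The Hilbert matrix satisfies $\mathbf{DC}+\mathbf{CD}=\mathbf 1\mathbf 1'$, and hence
$$\mathbf D\mathbf C^{-1}+\mathbf C^{-1}\mathbf D=\mathbf g\mathbf g'. \tag{16}$$
Since $\mathbf g\mathbf 1'$ has rank one, $\det(z\mathbf I-\mathbf A)$ is affine in $h$. At $h=1$ we have $\mathbf A=\mathbf D$, and at $h=0$ we have $\mathbf A=-\mathbf C^{-1}\mathbf{DC}$. So the determinant is $\chi(z)$.

The diagonal of (16) shows that no entry of $\mathbf g$ vanishes. Thus $\mathbf g,\mathbf{Dg},\dots,\mathbf D^m\mathbf g$ span $\mathbb R^{m+1}$. The range of $\mathbf A-\mathbf D$ is spanned by $\mathbf g$, so $\mathbf g,\mathbf{Ag},\dots,\mathbf A^m\mathbf g$ also span. This gives (b) by compactness. It also shows that $\mathbf A$ has a single Jordan block for each eigenvalue, which completes (a).

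By (16),
$$\frac{d}{ds}\,e^{s\mathbf A}\mathbf C^{-1}e^{s\mathbf A'}=(2h-1)\,e^{s\mathbf A}\mathbf g\mathbf g'e^{s\mathbf A'}.$$
For $h<\frac12$, Proposition 1 gives $\gamma<0$, and integration proves (c).

For $h=\frac12$ the derivative vanishes, so $\mathbf A$ is similar to a skew-symmetric matrix. Hence $e^{s\mathbf A}$ and its inverse are bounded, and their entries are finite trigonometric sums, so $\boldsymbol\Sigma$ exists. By (b), the integral over each unit interval is at least $c\mathbf I$. This proves (d). ∎

*Proof of Proposition 1.* Put $a_k=k+\frac12$. The roots of $\chi$ are the solutions of
$$P(z)=\prod_{k=0}^m\frac{z+a_k}{z-a_k}=-\frac h{1-h}. \tag{17}$$
The modulus $|P(z)|$ is greater than, equal to or less than one according as $\operatorname{Re}z$ is positive, zero or negative. This proves the first assertion.

The point $z=\frac12$ is not a root. For $z=\frac12+\mathrm jw$ with $w>0$, the moduli telescope and
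$$P(z)=\sqrt{1+(m+1)^2/w^2}\;e^{-\mathrm j\varphi(w)},\qquad \varphi(w)=\sum_{k=0}^m\Big(\arctan\frac kw+\arctan\frac{k+1}w\Big).$$
The function $\varphi$ has negative derivative and falls from $(2m+1)\pi/2$ to zero. A root on this line requires $\varphi(w)$ to be an odd multiple of $\pi$. This is impossible for $m=0$. For $m\ge1$ it happens at finitely many $h$, the smallest being $h_m$. By continuity of the roots, $\gamma<\frac12$ for $h<h_m$, and $\gamma=\frac12$ at $h_m$.

Let
$$\Lambda(z)=\frac{d}{dz}\log P(z)=\sum_{k=0}^m\frac{2a_k}{a_k^2-z^2}.$$
On the line, $\operatorname{Re}\Lambda=-d\varphi/dw>0$. A root on the line is therefore simple, and by (17) it moves with velocity
$$\frac{dz}{dh}=\frac1{h(1-h)\Lambda(z)},$$
which has positive real part. Every crossing of the line is thus from left to right, and the conjugate roots behave in the same way. Hence $\gamma>\frac12$ for all $h>h_m$.

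Finally, a multiple root is a zero of $\Lambda$. Taking imaginary parts shows that $z^2$ is then real, and $\Lambda>0$ when $z^2<\frac14$. So a multiple root is real with $|z|>\frac12$, which is impossible when $\frac12\le h\le h_m$. There are finitely many zeros of $\Lambda$, and each determines at most one $h$ through (17). ∎
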